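# Asymptotic Log-Det Sum-of-Ranks Minimization Without Determinant Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krämer proved that limits of global minimizers of the log-det sum-of-ranks function solve the affine sum-of-ranks minimization (ASRM) problem, and that among all solutions they have the least product of non-zero singular values. His proof combines an expansion into squared minors with a nested minimization scheme. We derive the entire theorem from one inequality, using only the continuity of singular values. The same inequality improves the bound on the squares of the vanishing singular values from $\mathcal O(\gamma)$ to $o(\gamma)$. We also shorten the proof of the accompanying local convergence theorem for IRLS-$0\mathcal K$, and show that one of its limit assertions holds in general only along a subsequence.

## 1. Introduction

Let $\mathcal K$ be a non-empty family of non-empty, proper subsets of $[d]=\{1,\ldots,d\}$, not necessarily hierarchical. For a tensor $X\in\mathbb R^{n_1\times\cdots\times n_d}$ and $J\in\mathcal K$, the matricization $X^{[J]}\in\mathbb R^{n_J\times n_{J^c}}$, where $n_J=\prod_{\mu\in J}n_\mu$, has its rows indexed by the modes in $J$ and its columns by the remaining ones. Given a linear operator $\mathcal L$ into $\mathbb R^\ell$ and $y\in\operatorname{image}(\mathcal L)$, the ASRM problem asks for a tensor that attains

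$$
s^*:=\min_{X\in\mathcal L^{-1}(y)}R(X),\qquad R(X):=\sum_{J\in\mathcal K}\operatorname{rank}(X^{[J]}).
$$

Our main subject is the global convergence theorem [1, Theorem 2.4], which justifies replacing $R$ by a family of smooth log-det functions.

### 1.1. Approaches to ASRM and earlier proofs

The log-det surrogate for the matrix rank, and its minimization by repeated linearization, appear in the work of Fazel, Hindi and Boyd [4]. Iteratively reweighted least squares (IRLS) is analyzed for vectors in [7] and for matrices in [5, 6]. For a different surrogate, Zhao [8] shows that accumulation points of minimizers have minimal rank. Xin and Wipf [9] read off the rank from the coefficient of the logarithm of a vanishing parameter, an idea that we use as well.

The closest works are Krämer's articles on matrices [2] and tensors [1]. The tensor theorem is proved in [1] by means of the determinant expansion and the nested minimization lemma of [2]. For matrices, [2] also refers to a more direct proof in its supplementary material, and a revised treatment has appeared as [3]. That supplement and the body of [3] were not available to us, so the comparison in Remark 2.2 is with the proof of the tensor theorem in [1].

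### 1.2. Contributions and organization of this paper

- Sections 1.3 and 1.4 introduce the objective function and the algorithm.
- Section 2 proves the global convergence theorem in full, with a sharper rate. The simplification comes from splitting the objective at the ranks of the limit itself.
- Section 3 derives the local convergence theorem [1, Theorem 3.3], with one necessary correction, from two estimates for a single IRLS step.
- Appendix A gives two examples that delimit these theorems. Neither is needed for their proofs.

No result of [1, 2, 3] is used in our arguments.

### 1.3. Asymptotic minimization

Let $\sigma_1^{(J)}(X)\ge\sigma_2^{(J)}(X)\ge\cdots$ be the singular values of $X^{[J]}$, continued by zeros. They depend continuously on $X$. For $\gamma>0$, the objective function is

$$
f^{\mathcal K}_\gamma(X):=\sum_{J\in\mathcal K}\log\det\big(X^{[J]}(X^{[J]})^T+\gamma I\big)=\log P_\gamma(X)+\sum_{J\in\mathcal K}n_J\log\gamma,
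\tag{1.1}
$$

where, with the normalization also found in [1, Section 4.1],

$$
P_\gamma(X):=\prod_{J\in\mathcal K}\prod_{i\ge1}\Big(1+\frac{\sigma_i^{(J)}(X)^2}{\gamma}\Big)\ \ge\ 1+\frac{\|X\|_F^2}{\gamma}.
\tag{1.2}
$$

Thus $f_\gamma^{\mathcal K}$ and $P_\gamma$ have the same minimizers on $\mathcal L^{-1}(y)$, and such minimizers exist. We denote the product of all non-zero singular values by

$$
\pi(X):=\prod_{J\in\mathcal K}\ \prod_{i=1}^{\operatorname{rank}(X^{[J]})}\sigma_i^{(J)}(X)>0,
$$

where empty products equal $1$.

### 1.4. Iteratively reweighted least squares (IRLS)

For $\mathcal S\subseteq\mathcal K$, let $\mathcal K^{\mathcal S}$ be the family in which each $J\in\mathcal S$ is replaced by its complement, counted with multiplicity. A tensor $X$, a value $\gamma>0$ and the set $\mathcal S$ determine the inner product

$$
\langle U,V\rangle_W:=\sum_{J\in\mathcal K^{\mathcal S}}\operatorname{trace}\big((U^{[J]})^TW^{(J)}V^{[J]}\big),\qquad W^{(J)}:=\big(X^{[J]}(X^{[J]})^T+\gamma I\big)^{-1}.
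$$

One step of IRLS-$0\mathcal K$ replaces $X\in\mathcal L^{-1}(y)$ by

$$
X^+:=\operatorname*{argmin}_{U\in\mathcal L^{-1}(y)}\|U\|_W .
\tag{1.3}
$$

## 2. Underlying structure and global behavior

For a fixed tensor $Z$, exactly $R(Z)$ factors in (1.2) differ from $1$. Multiplying each of them by $\gamma$ gives

$$
\gamma^{R(Z)}P_\gamma(Z)\longrightarrow\pi(Z)^2\qquad(\gamma\searrow0).
\tag{2.1}
$$

The ranks therefore determine the order of growth of $P_\gamma(Z)$, and $\pi(Z)$ determines the leading constant. It remains to compare the moving minimizers with one fixed competitor, as is customary in $\Gamma$-convergence arguments [10].

### 2.1. Convergence of (global) minimizers

In the following, $\gamma$ may tend to zero along a sequence or through an interval.

**Theorem 2.1** (cf. [1, Theorem 2.4]). *Let $X_\gamma$ be global minimizers of $f_\gamma^{\mathcal K}$ on $\mathcal L^{-1}(y)$ that converge to $X^*$ as $\gamma\searrow0$, and let $r_J:=\operatorname{rank}((X^*)^{[J]})$. Then*

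$$
X^*\in\operatorname*{argmin}_{X\in\mathcal L^{-1}(y),\ R(X)=s^*}\pi(X)
\qquad\text{and}\qquad
\sigma^{(J)}_{r_J+1}(X_\gamma)^2\in o(\gamma),\quad J\in\mathcal K .
$$

*In particular, if $X_{s^*}$ is the only tensor in $\mathcal L^{-1}(y)$ with sum of ranks $s^*$, then $X_\gamma\to X_{s^*}$.*

*Proof.* The limit $X^*$ lies in the closed set $\mathcal L^{-1}(y)$. Let $s:=R(X^*)=\sum_J r_J$, and split $\gamma^sP_\gamma(X_\gamma)=H_\gamma T_\gamma$ into

$$
H_\gamma:=\prod_{J\in\mathcal K}\prod_{i\le r_J}\big(\sigma_i^{(J)}(X_\gamma)^2+\gamma\big),\qquad
T_\gamma:=\prod_{J\in\mathcal K}\prod_{i>r_J}\Big(1+\frac{\sigma_i^{(J)}(X_\gamma)^2}{\gamma}\Big).
$$

By continuity, $H_\gamma\to\pi(X^*)^2>0$. For each fixed $Z\in\mathcal L^{-1}(y)$, the minimality of $X_\gamma$ and (2.1) give

$$
1\ \le\ T_\gamma\ \le\ \frac{\gamma^sP_\gamma(Z)}{H_\gamma}\ =\ \gamma^{\,s-R(Z)}\Big(\frac{\pi(Z)^2}{\pi(X^*)^2}+o(1)\Big).
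\tag{2.2}
$$

All assertions follow by letting $\gamma\searrow0$ in (2.2).

- If $R(Z)<s$, the right-hand side tends to $0$, which is impossible. Hence $s=s^*$.
- If $R(Z)=s$, we obtain $\pi(X^*)\le\pi(Z)$.
- For $Z=X^*$, we obtain $T_\gamma\to1$. Hence $0\le\sigma^{(J)}_{r_J+1}(X_\gamma)^2/\gamma\le T_\gamma-1\to0$. $\qquad\square$

**Remark 2.2.** The proof in [1] rests on five auxiliary results:

1. the expansion of the determinant into squared minors by the Cauchy–Binet formula [2, Proposition 2.1];
2. the expression of its coefficients through singular values [2, Corollary 2.2];
3. the regrouping of the product of these expansions over $\mathcal K$ [1, Corollary 2.2];
4. the description of the zero sets of the resulting coefficients [1, Lemma 2.3];
5. the nested minimization lemma [2, Lemma 2.3].

A bound on the coefficients must then be converted back into one on singular values. Inequality (2.2) replaces all of these steps. Since the ranks $r_J$ are taken from the limit, the different ways of distributing $s^*$ over $\mathcal K$ never have to be considered. The argument also applies unchanged to any closed feasible set.

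### 2.2. Bounded minimizers and the weighted norm

**Corollary 2.3.** *Let $X_\gamma$ be global minimizers that remain bounded as $\gamma\searrow0$. Then*

$$
\sum_{J\in\mathcal K}\sum_{i\ge1}\frac{\sigma_i^{(J)}(X_\gamma)^2}{\sigma_i^{(J)}(X_\gamma)^2+\gamma}\longrightarrow s^* .
\tag{2.3}
$$

*If $\pi$ has a unique minimizer among the ASRM solutions, for instance because there is only one solution, then $X_\gamma$ converges to it.*

*Proof.* Every null sequence of values $\gamma$ has a subsequence along which $X_\gamma$ converges, so that Theorem 2.1 applies. Along it, the summands in (2.3) tend to $1$ for $i\le r_J$ and to $0$ for $i>r_J$. Under the uniqueness assumption, all such subsequences have the same limit. $\square$

The sum in (2.3) is the squared weighted norm $\|X_\gamma\|_W^2$, with weights formed at $X_\gamma$. Its convergence to the sum of ranks motivates IRLS in [1, Section 1.4], where a sufficiently fast decay of singular values is assumed. The decay required is $o(\gamma)$, which Theorem 2.1 supplies. Without boundedness, a unique ASRM solution does not force the minimizers to converge (Example A.1).

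## 3. Log-det tensor iteratively reweighted least squares (IRLS-$0\mathcal K$)

Transposition preserves non-zero singular values. Hence (1.1) holds for every family $\mathcal K^{\mathcal S}$ with the same function $P_\gamma$. For fixed $\gamma$, all functions $f_\gamma^{\mathcal K^{\mathcal S}}$ thus differ only by constants.

### 3.1. Estimates for a single step

Let $g_\gamma(X)$ be the orthogonal projection of $\nabla f_\gamma^{\mathcal K}(X)$ onto $\operatorname{kernel}(\mathcal L)$. The stationary points of $f_\gamma^{\mathcal K}|_{\mathcal L^{-1}(y)}$ form the set $\mathcal S_\gamma^*:=\{X\in\mathcal L^{-1}(y)\mid g_\gamma(X)=0\}$. The following lemma combines the tangent inequality behind [4, 5] with the orthogonality argument of [6, 7], which [1] also uses.

**Lemma 3.1.** *For every $\mathcal S\subseteq\mathcal K$, the step (1.3) satisfies*

$$
f_\gamma^{\mathcal K}(X)-f_\gamma^{\mathcal K}(X^+)\ge\frac{|\mathcal K|\,\|X-X^+\|_F^2}{\|X\|_F^2+\gamma},
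\qquad
\|g_\gamma(X)\|_F\le\frac{2|\mathcal K|}{\gamma}\|X-X^+\|_F .
\tag{3.1}
$$

*Proof.* We may replace $f_\gamma^{\mathcal K}$ by $f:=f_\gamma^{\mathcal K^{\mathcal S}}$. By (1.3), the tensor $X^+$ is $W$-orthogonal to $\operatorname{kernel}(\mathcal L)$, which contains $X-X^+$.

For positive definite matrices $A$ and $B$, applying $\log\lambda\le\lambda-1$ to the eigenvalues of $A^{-1}B$ gives $\log\det B-\log\det A\le\operatorname{trace}(A^{-1}(B-A))$. Summation over $J\in\mathcal K^{\mathcal S}$ yields

$$
f(X)-f(X^+)\ge\|X\|_W^2-\|X^+\|_W^2=\|X-X^+\|_W^2 .
$$

For $V\in\operatorname{kernel}(\mathcal L)$, differentiation gives

$$
\langle g_\gamma(X),V\rangle_F=2\langle X,V\rangle_W=2\langle X-X^+,V\rangle_W .
$$

Both estimates follow, since the eigenvalues of each $W^{(J)}$ lie between $(\|X\|_F^2+\gamma)^{-1}$ and $\gamma^{-1}$. $\square$

### 3.2. Local convergence

Let $X^{(0)}\in\mathcal L^{-1}(y)$, let $\gamma^{(i)}>0$ decrease weakly to $\gamma^*$, and let the sets $\mathcal S_i\subseteq\mathcal K$ be arbitrary. The iterate $X^{(i+1)}$ is given by (1.3) for $X^{(i)}$, $\gamma^{(i)}$ and $\mathcal S_i$.

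**Theorem 3.2** (cf. [1, Theorem 3.3]).

*(i) For each $\mathcal S\subseteq\mathcal K$, the sequence $f^{\mathcal K^{\mathcal S}}_{\gamma^{(i)}}(X^{(i)})$ is weakly decreasing.*

*(ii) If $\gamma^*>0$, then these sequences and the iterates are bounded.*

*(iii) If $\gamma^*>0$, then $\|X^{(i+1)}-X^{(i)}\|_F\to0$, and all accumulation points of the iterates belong to $\mathcal S^*_{\gamma^*}$.*

*(iv) Let $\Theta\subset\mathbb R_{>0}$ be infinite and bounded, with $0$ as its only accumulation point, and let $(\alpha_i)$ be bounded with $\alpha:=\inf_i\alpha_i>0$. Starting from $\gamma^{(0)}=\max\Theta$, set*

$$
\delta_i:=\operatorname{dist}\big(X^{(i)},\mathcal S^*_{\gamma^{(i)}}\big),\qquad
\theta_i:=\max\{z\in\Theta\mid z<\gamma^{(i)}\},\qquad
\gamma^{(i+1)}:=\begin{cases}\theta_i&\text{if }\alpha_i\delta_i<\theta_i,\\ \gamma^{(i)}&\text{otherwise.}\end{cases}
$$

*Then $\gamma^*=0$. Along the indices $i_k$ at which $\gamma$ is reduced, $\delta_{i_k}\to0$, and there are $S_k\in\mathcal S^*_{\gamma^{(i_k)}}$ with $\|X^{(i_k)}-S_k\|_F\to0$.*

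**Remark 3.3.** Part (iv) in [1] additionally states $\lim_i\delta_i=0$. This has to be read as $\liminf_i\delta_i=0$, since Example A.2 satisfies all hypotheses and has $\limsup_i\delta_i=\infty$. All other assertions are unchanged.

*Proof of Theorem 3.2.* (i) By (3.1), the update of $X$ does not increase any of the functions $f_\gamma^{\mathcal K^{\mathcal S}}$. Neither does a reduction of $\gamma$.

(ii) By (1.1), (1.2) and (i),

$$
\log\Big(1+\frac{\|X^{(i)}\|_F^2}{\gamma^{(0)}}\Big)+\sum_{J\in\mathcal K^{\mathcal S}}n_J\log\gamma^*\ \le\ f^{\mathcal K^{\mathcal S}}_{\gamma^{(i)}}(X^{(i)})\ \le\ f^{\mathcal K^{\mathcal S}}_{\gamma^{(0)}}(X^{(0)}).
$$

(iii) The values $a_i:=f^{\mathcal K}_{\gamma^{(i)}}(X^{(i)})$ converge by (i) and (ii). Further,

$$
a_i-a_{i+1}\ge f^{\mathcal K}_{\gamma^{(i)}}(X^{(i)})-f^{\mathcal K}_{\gamma^{(i)}}(X^{(i+1)}).
$$

As the iterates are bounded, the first estimate in (3.1) gives $X^{(i+1)}-X^{(i)}\to0$. The second then gives $g_{\gamma^{(i)}}(X^{(i)})\to0$. Since $g_\gamma(X)$ is jointly continuous for $\gamma>0$, the function $g_{\gamma^*}$ vanishes at each accumulation point.

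(iv) If $\gamma^{(i)}$ were eventually constant, then so would be $\theta_i>0$, while (ii) and (iii) would imply $\alpha_i\delta_i\to0$. This would trigger a further reduction. There are thus infinitely many reductions, and $\gamma^*=0$. At the corresponding indices, $\delta_{i_k}<\theta_{i_k}/\alpha\to0$, so we can choose $S_k$ within distance $\theta_{i_k}/\alpha$ of $X^{(i_k)}$. $\square$

Because (3.1) is uniform in $\mathcal S$, the switching of weights needs no separate treatment. This removes the summation over all $2^{|\mathcal K|}$ subsets and the extraction of a subsequence with constant $\mathcal S_i$ in [1, Appendix A]. The augmented function and the continuity of the least squares solution map are not needed either.

## 4. Conclusions and outlook

Minimal sum of ranks, minimal product of singular values and the decay of the remaining singular values are three cases of the single inequality (2.2). The local theory of IRLS-$0\mathcal K$ likewise reduces to the estimates (3.1). Both examples below rely on escape to infinity, and we leave open whether $\delta_i\to0$ holds in Theorem 3.2(iv) whenever the iterates are bounded.

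## Appendix A. Two delimiting examples

Valleys of the log-det function that run off to infinity already appear in [2, Example 1.4], and divergent minimizers are discussed in [3]. We claim no priority for that phenomenon.

Let $d=2$ and $\mathcal K=\{\{1\}\}$, and write $f_\gamma=f_\gamma^{\mathcal K}$. Both examples use the affine family

$$
M(x,t):=\operatorname{diag}(A,B),\qquad A=\begin{pmatrix}t&1\\1&x\end{pmatrix},\quad B=\begin{pmatrix}1&x\\x&0\end{pmatrix},\qquad x,t\in\mathbb R.
$$

Every $2\times2$ matrix $C$ satisfies $\det(CC^T+\gamma I)=\det(C)^2+\gamma\|C\|_F^2+\gamma^2$. With $u:=x^2+\gamma$, it follows that

$$
D_\gamma(x,t):=\det(MM^T+\gamma I)=\Big(u\big(t-\tfrac xu\big)^2+\frac{\gamma(1+u)^2}{u}\Big)(u^2+\gamma).
$$

Stationarity in $t$ means $t=x/u$, in which case $D_\gamma=\gamma(1+u)^2(u+\gamma/u)$. Stationarity in $x$ then means $x=0$ or $u^2(1+3u)=\gamma(1-u)$. The last equation has exactly one positive root, which is asymptotic to $\sqrt\gamma$. For small $\gamma$, the stationary points are therefore exactly $(0,0)$ and a pair $\pm(x_\gamma,t_\gamma)$, with

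$$
x_\gamma\sim\gamma^{1/4},\qquad t_\gamma\sim\gamma^{-1/4},\qquad D_\gamma(\pm(x_\gamma,t_\gamma))\sim2\gamma^{3/2},\qquad D_\gamma(0,0)=\gamma(1+\gamma)^3 .
\tag{A.1}
$$

**Example A.1** (unique solution, divergent minimizers). Let $\mathcal L^{-1}(y)$ consist of the $17\times17$ matrices

$$
X(x,t):=\operatorname{diag}(M,M,M,M,t),\qquad M=M(x,t).
$$

The block $A$ has rank one if $xt=1$, and $B$ has rank one if $x=0$. Otherwise they have rank two. These two conditions exclude each other, so $\operatorname{rank}M\ge3$. Hence $s^*=12$, attained only at $x=t=0$.

By (A.1), any global minimizers $X_\gamma$ satisfy

$$
\gamma^{12}P_\gamma(X_\gamma)\le\gamma^{-5}D_\gamma(x_\gamma,t_\gamma)^4\,(t_\gamma^2+\gamma)\sim16\sqrt\gamma\longrightarrow0 .
$$

Along a convergent subsequence, the proof of Theorem 2.1 would instead give $\gamma^{12}P_\gamma(X_\gamma)\ge H_\gamma\to\pi(X^*)^2>0$. Thus $\|X_\gamma\|_F\to\infty$. The uniqueness clause of [1, Theorem 2.4] therefore cannot be extended from convergent or bounded sequences of minimizers to arbitrary ones.

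**Example A.2** (unbounded distances $\delta_i$). Let $\mathcal L^{-1}(y)=\{M(x,t)\mid x,t\in\mathbb R\}$. In Theorem 3.2(iv), take $\mathcal S_i=\emptyset$, $\alpha_i=1$ and $\Theta=\{16^{-k}\gamma^{(0)}\mid k\in\mathbb N_0\}$, with $\gamma^{(0)}$ sufficiently small. Start from $X^{(0)}=M(x_{\gamma^{(0)}},t_{\gamma^{(0)}})$.

The gradient $\nabla f_\gamma(X)=2(XX^T+\gamma I)^{-1}X$ has four singular values, each of the form $2\sigma/(\sigma^2+\gamma)\le\gamma^{-1/2}$. So $f_\gamma$ is Lipschitz continuous with constant $2\gamma^{-1/2}$. We first show by induction that

$$
\exp f_{\gamma^{(i)}}(X^{(i)})\le\gamma^{(i)}/2\qquad\text{for all }i.
\tag{A.2}
$$

This holds for $i=0$ by (A.1), and Theorem 3.2(i) preserves it while $\gamma$ is unchanged. Suppose that $\gamma=\gamma^{(i)}$ is reduced at index $i$. Then some stationary point $S$ lies within distance $\gamma/16$ of $X^{(i)}$, so that

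$$
|f_\gamma(X^{(i)})-f_\gamma(S)|\le\sqrt\gamma/8 .
$$

By (A.2), $\exp f_\gamma(S)<\gamma$. By (A.1), this excludes $M(0,0)$, and so $S=M(\pm(x_\gamma,t_\gamma))$. Consequently,

$$
\exp f_{\gamma^{(i+1)}}(X^{(i+1)})\le\exp f_\gamma(X^{(i)})\le3\gamma^{3/2}\le\gamma/32=\gamma^{(i+1)}/2,
$$

which completes the induction.

It also follows that along the infinitely many reduction indices, the iterates $X^{(i)}=M(x,t)$ satisfy $x\to0$ and $|t|\sim\gamma^{-1/4}$. The next value $t^+$ enters (1.3) only through the term $(t^+,1)(AA^T+\gamma I)^{-1}(t^+,1)^T$. Minimizing this term gives

$$
t^+=\frac{t+x}{1+x^2+\gamma},\qquad\text{so}\qquad |t^+|\sim\gamma^{-1/4}.
$$

By (A.1), the stationary points for $\gamma^{(i+1)}=\gamma/16$ have $t$-coordinate $0$ or $\pm(2+o(1))\gamma^{-1/4}$. Hence $\delta_{i+1}\ge(1-o(1))\gamma^{-1/4}\to\infty$ along the reduction indices.
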